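# Differentiability of optimal value functions constrained by the two-dimensional Euler equations, and its loss in finite time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider tracking-type value functions constrained by the Euler equations on the two-dimensional torus, with bounded vorticity and a bounded vorticity source as control. The parameter perturbs the initial datum. Using the averaged adjoint equation we prove right differentiability for short horizons, allowing several optimal controls, and for all horizons when the initial vorticity and a fixed control are continuous. Our main result shows that some such restriction is necessary. Let the fluid start from rest, let the perturbation be any nonzero smooth function, and let the horizon exceed an absolute constant. Then the cost has no finite right derivative at a Baire generic control in the unit ball of $L^\infty$, equipped with the $L^2$ metric. For suitable controls, which keep the vorticity bounded by one, its Hölder exponent decays exponentially with the horizon. Hence, for the forced equation, the exponential loss in Yudovich's stability estimate is sharp up to the rate, even along a line of smooth initial data.

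## 1 Introduction

Fix a horizon $T>0$ and put $\mathbb T^2=\mathbb R^2/\mathbb Z^2$ and $Q=(0,T)\times\mathbb T^2$. Take $\omega_0,v\in L^\infty(\mathbb T^2)$ and a control $h\in L^\infty(Q)$, all with zero spatial mean. We write $\omega^{\varepsilon,h}$ and $u^{\varepsilon,h}$ for the vorticity and velocity solving
$$
\partial_t\omega+u\cdot\nabla\omega=h,\qquad u=K\omega:=\nabla^\perp\Delta^{-1}\omega,\qquad \omega(0)=\omega_0+\varepsilon v. \tag{1.1}
$$
For a target $u_d\in L^4(\mathbb T^2)^2$, a weight $\gamma>0$ and a set $U$ of controls, define
$$
J(\varepsilon,h):=\tfrac12\|u^{\varepsilon,h}(T)-u_d\|_{L^2}^2+\tfrac\gamma2\|h\|_{L^2(Q)}^2,\qquad g(\varepsilon):=\inf_{h\in U}J(\varepsilon,h).
$$
Our question is whether the right derivative $dg(0)=\lim_{\varepsilon\searrow0}(g(\varepsilon)-g(0))/\varepsilon$ exists. It is already of interest when $U$ is a single control.

Two methods differentiate such functions without differentiating the state. The variational method of Ito, Kunisch and Peichl [11] needs the state to move by $o(\varepsilon^{1/2})$. The averaged adjoint method [8, 17] needs the solutions of a perturbed adjoint equation to converge. Sturm [18] combined the two in a theorem for equality constrained value functions with several minimisers, and proposed optimal control problems with non-unique solutions as a further application. In finite dimensions, Bolte, Pauwels and Traoré [5] have since justified the adjoint formula, in the sense of conservative fields, for definable problems under a qualification condition.

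Equation (1.1) tests whether the Hölder condition of [11, 18] reflects a real obstruction. Its nonlinearity is quadratic and its solution is unique for all time. If $|\omega^{0,h}|\le1$, Yudovich's argument [20] gives
$$
\|u^{\varepsilon,h}(T)-u^{0,h}(T)\|_{L^2}\le C\varepsilon^{\exp(-c_0T)},\qquad 0<\varepsilon\le1, \tag{1.2}
$$
with an absolute constant $c_0$. This exponent falls below $1/2$ at a finite time. One might hope that the loss comes only from rough perturbations or from the choice of norm, and that the cost remains differentiable. We prove that this hope is false.

* **Theorem 2.3.** For bounded, closed, convex $U$, the adjoint formula for $dg(0)$ holds on short horizons. It holds on every horizon if $\omega_0$ is continuous and $U$ consists of one continuous control.
* **Theorem 3.1.** There are absolute constants $L>0$ and $\theta\in(0,1)$ such that the following holds for $\omega_0=0$ and every smooth $v\ne0$. If $T\ge L$, then $J(\cdot,h)$ has no finite right derivative at $0$ for generic $h$ with $|h|\le1$. If $T\ge nL$, there is a control with $|h|\le1$ and $|\omega^{0,h}|\le1$ for which $J(\cdot,h)$ is not Hölder continuous of order $\theta^n$ at $0$.

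The second theorem is the main one. The closest earlier result known to us is the example of Bahouri and Chemin [2], in which the Hölder exponent of the particle flow, as a function of the particle, decays exponentially. Loss of Sobolev regularity is known for Euler solutions [12] and for linear transport [1, 7]. Nonuniform dependence and ill-posedness in strong norms are proved in [10, 6], and Vishik [19] obtained non-uniqueness for the forced equation with unbounded vorticity. These results do not decide how a solution with bounded vorticity responds, in a weak norm, to a fixed smooth perturbation. To our knowledge, the sharpness of (1.2) in this sense is new.

Several ingredients are borrowed. A logarithmically large strain generated by odd vorticity goes back to [2]; see also [6]. We use it to build a horseshoe in the sense of Smale [16]. The growth of velocity when fine vorticity is unmixed is Orr's mechanism [14], and the picture of errors climbing through the scales is due to Lorenz [13]. Section 2 combines the scheme of [18] with Ovsyannikov's iteration [15], and its linear estimate is a relative of the losing estimates in [2, 3].

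### Notation

We write $\nabla^\perp=(-\partial_2,\partial_1)$ and $\|\cdot\|_r$ for the norm of $L^r$. The ball of radius $r$ about the origin is $B_r$. The Leray projection $\mathbb P=I-\nabla\Delta^{-1}\operatorname{div}$ is bounded on $L^r(\mathbb T^2)$ for $1<r<\infty$. For divergence-free $a,b$ the fields $a\cdot\nabla b$ and $b\cdot\nabla a$ have the same divergence, so
$$
(I-\mathbb P)(a\cdot\nabla b)=(I-\mathbb P)(b\cdot\nabla a). \tag{1.3}
$$
Vorticities and controls always have zero spatial mean.

## 2 Differentiability via the averaged adjoint equation

### 2.1 State and averaged adjoint equations

We use the following standard facts [20, 4].

**(Y1)** Problem (1.1) has a unique bounded weak solution, which is smooth if the data are smooth. With $X_{t,s}$ the measure preserving flow of $u$ from time $t$ to time $s$,
$$
\omega(t)=\omega(0)\circ X_{t,0}+\int_0^th(s)\circ X_{t,s}\,ds. \tag{2.1}
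$$
For data bounded in $L^\infty$ these flows are uniformly Hölder continuous. Moreover, $\|\nabla K\omega\|_r\le Cr\|\omega\|_\infty$ for $2\le r<\infty$.

**(Y2)** Let $\varepsilon_n\to\varepsilon$, and let $h_n\rightharpoonup h$ in $L^2(Q)$ with $(h_n)$ bounded in $L^\infty$. Then the velocities converge uniformly, by compactness and uniqueness. If $h_n\to h$ strongly, the vorticities converge in $L^2(Q)$, by the identity $\frac{d}{dt}\|\omega\|_2^2=2\int h\omega$.

For a divergence-free field $V$ consider the backward problem
$$
\partial_tq+\mathbb P\Big(V\cdot\nabla q-\sum_jq_j\nabla V_j\Big)=0,\qquad \operatorname{div}q=0,\qquad q(T)=q_T. \tag{2.2}
$$
Solutions are understood in the sense of distributions and are taken weakly continuous in time.

**Definition 2.1.** The *averaged adjoint state* $q^{\varepsilon,h}$ solves (2.2) with
$$
V=\tfrac12(u^{\varepsilon,h}+u^{0,h}),\qquad q_T=\mathbb P(V(T)-u_d).
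$$
The *adjoint state* is $p^h:=q^{0,h}$.

Since $\nabla V$ may be unbounded, solvability needs an argument.

**Lemma 2.2.** *There is an absolute constant $\kappa_0>0$ with the following property. Let $V$ be bounded and divergence-free, and suppose that*
$$
\|\nabla V(t)\|_r\le M+\kappa_0r/T\qquad\text{for all }t\in[0,T],\ 2\le r<\infty. \tag{2.3}
$$
*Then for every divergence-free $q_T\in L^4$, problem (2.2) has exactly one solution in $L^\infty(0,T;L^3)$. Its norm is at most $C(MT)\|q_T\|_4$.*

*Proof.* By (1.3) a solution satisfies
$$
\partial_tq+V\cdot\nabla q=\mathcal Aq:=\mathbb P\sum_jq_j\nabla V_j+(I-\mathbb P)(q\cdot\nabla V).
$$
Solutions of this transport equation in $L^\infty L^3$ are represented by the flow $X$ of $V$ [9]. Thus
$$
q=q^{(0)}+\mathcal Dq,\qquad q^{(0)}(t)=q_T\circ X_{t,T},\qquad (\mathcal Dq)(t)=-\int_t^T(\mathcal Aq)(s)\circ X_{t,s}\,ds.
$$
For $2\le r'<r\le4$ and $1/\rho=1/r'-1/r$ we have $\|\mathcal Aq\|_{r'}\le C_1\|\nabla V\|_\rho\|q\|_r$, with $C_1$ absolute. Divide either of the intervals $[\frac14,\frac13]$ and $[\frac13,\frac12]$ of reciprocal exponents into $n$ equal steps. Then $\rho\le12n$ at each step. So the norm of $\mathcal D^n$, from $L^\infty L^4$ to $L^\infty L^3$ or from $L^\infty L^3$ to $L^\infty L^2$, is at most
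$$
\frac{(C_1MT+12C_1\kappa_0n)^n}{n!}\le4^{-n}e^{4C_1MT+48C_1\kappa_0n}=2^{-n}e^{4C_1MT},
$$
where we chose $48C_1\kappa_0=\log2$.

The second mapping property gives uniqueness. The first, applied to $q=\sum_{j<n}\mathcal D^jq^{(0)}+\mathcal D^nq$, gives the stated bound for smooth solutions. For existence, mollify $V$ and $q_T$, which preserves (2.3), solve the smooth linear problem, and take a weak limit. ∎

### 2.2 A differentiability theorem

Let $X(\varepsilon)$ be the set of minimisers of $J(\varepsilon,\cdot)$ in $U$.

**Theorem 2.3.** *There is an absolute constant $\kappa>0$ for which the following holds. Assume:*

**(A0)** *$U$ is nonempty, convex, bounded in $L^\infty(Q)$ and closed in $L^2(Q)$.*

**(A1)** *There are $\omega_c\in C(\mathbb T^2)$ and $h_c\in C(\overline Q)$ such that*
$$
T\|\omega_0-\omega_c\|_\infty+T^2\sup_{h\in U}\|h-h_c\|_\infty<\kappa .
$$
*Then $X(0)\neq\emptyset$, each $h\in U$ has a unique adjoint state $p^h\in L^\infty(0,T;L^3)$, and*
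$$
dg(0)=\min_{h\in X(0)}\int_{\mathbb T^2}p^h(0)\cdot Kv\,dx. \tag{2.4}
$$

**Remark 2.4.** Under (A0), Hypothesis (A1) holds for short horizons with $\omega_c=0$ and $h_c=0$. It holds for every horizon if $\omega_0$ is continuous and $U=\{h\}$ with $h\in C(\overline Q)$.

The main step of the proof is the next lemma.

**Lemma 2.5.** *Assume (A0) and (A1), with $\kappa$ a sufficiently small absolute constant. If $\varepsilon_n\searrow0$ and $h_n\to h$ in $L^2(Q)$ with $h_n\in U$, then*
$$
\frac{J(\varepsilon_n,h_n)-J(0,h_n)}{\varepsilon_n}\to\int p^h(0)\cdot Kv.
$$

*Proof.* Let $\varepsilon\ge0$ be small and $h\in U$. Replacing $\omega(0)$ and $h$ by $\omega_c$ and $h_c$ on the right of (2.1), while keeping the flow, changes the result by at most $\kappa/T$. The functions so obtained are equicontinuous in $x$. Hence there is one mollifier $\varrho$ such that
$$
\|\omega^{\varepsilon,h}-\varrho*\omega^{\varepsilon,h}\|_\infty\le3\kappa/T
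$$
for all these $\varepsilon$ and $h$. If $\kappa$ is small, (Y1) shows that the velocities satisfy (2.3) with a common $M$, and so do their averages. By Lemma 2.2 the states $q^{\varepsilon,h}$ exist, are unique, and are bounded in $L^\infty L^3$.

The difference $w=u^{\varepsilon,h}-u^{0,h}$ solves $\partial_tw+\mathbb P(V\cdot\nabla w+w\cdot\nabla V)=0$ exactly. It belongs to $L^\infty H^1$ and $\partial_tw\in L^\infty L^2$, so it is an admissible test function in (2.2). Therefore
$$
J(\varepsilon,h)-J(0,h)=\int(V(T)-u_d)\cdot w(T)=\varepsilon\int q^{\varepsilon,h}(0)\cdot Kv.
$$
Along $(\varepsilon_n,h_n)$, (Y2) gives $V\to u^{0,h}$ uniformly and in $L^2H^1$. The time derivatives of the averaged adjoints are bounded in $L^\infty H^{-1}$. Passing to the limit in (2.2) and using uniqueness, we obtain $q^{\varepsilon_n,h_n}(0)\rightharpoonup p^h(0)$ in $L^3$. ∎

**Proof of Theorem 2.3.** By (A0) and (Y2), every $X(\varepsilon)$ is nonempty. For $h\in X(0)$ we have $g(\varepsilon)-g(0)\le J(\varepsilon,h)-J(0,h)$. So the upper limit of the difference quotient of $g$ is at most $\int p^h(0)\cdot Kv$.

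Now let $\varepsilon_n$ realise the lower limit and choose $h_n\in X(\varepsilon_n)$. We may assume $h_n\rightharpoonup h\in U$. For every $h'\in U$,
$$
J(0,h)\le\liminf J(\varepsilon_n,h_n)\le\limsup J(\varepsilon_n,h_n)\le J(0,h').
$$
Thus $h\in X(0)$. Taking $h'=h$ shows that the $L^2$ norms converge, so $h_n\to h$ strongly. As in Hypothesis (H3) of [18], we compare with an unperturbed feasible point that depends on $n$:
$$
g(\varepsilon_n)-g(0)\ge J(\varepsilon_n,h_n)-J(0,h_n).
$$
Lemma 2.5 gives the matching lower bound and shows that the minimum in (2.4) is attained. ∎

## 3 Loss of differentiability for long horizons

### 3.1 The main theorem

Let $\mathcal B$ be the set of controls with $\|h\|_\infty\le1$. With the metric of $L^2(Q)$ it is complete.

**Theorem 3.1.** *There are absolute constants $L>0$ and $\theta\in(0,1)$ with the following property. Let $\omega_0=0$, let $v\ne0$ be smooth with zero mean, and let $u_d\in L^4(\mathbb T^2)^2$.*

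*(a) If $T\ge L$, then for all $h$ in a dense $G_\delta$ subset of $\mathcal B$,*
$$
\limsup_{\varepsilon\searrow0}\frac{|J(\varepsilon,h)-J(0,h)|}{\varepsilon^\theta}=\infty.
$$

*(b) If $T\ge nL$ for an integer $n\ge1$, there is $h\in\mathcal B$ with $\|\omega^{0,h}\|_{L^\infty(Q)}\le1$ and*
$$
\limsup_{\varepsilon\searrow0}\frac{|J(\varepsilon,h)-J(0,h)|}{\varepsilon^{\theta^n}}=\infty.
$$

*In both cases the value function for $U=\{h\}$ has no finite right derivative at $0$.*

**Remark 3.2.**

* Put $w=u^{\varepsilon,h}(T)-u^{0,h}(T)$. Since $w$ is bounded in $H^1$, for every $s\ge0$ we have
$$
|J(\varepsilon,h)-J(0,h)|\le C\|w\|_2\le C\|w\|_{H^{-s}}^{1/(1+s)}.
$$
For the control in (b) with $n=\lfloor T/L\rfloor$, the Hölder exponent of the final state in $H^{-s}$ at $\varepsilon=0$ therefore lies between $e^{-c_0T}$ and $(1+s)\theta^{\lfloor T/L\rfloor}$. So for any fixed $s$ and large $T$, the $o(\varepsilon^{1/2})$ condition in Hypothesis (H4) of [18] can fail in $H^{-s}$.
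* Differentiability with respect to the control fails too. For $v=\sin(2\pi x_1)$ and $a\in C_c^\infty(0,1)$ with integral one, the control $\varepsilon a(t)v$ takes the fluid from rest exactly to $\varepsilon v$. One may place this unit time interval before the control of Theorem 3.1.

The idea of the proof is as follows. We create a fine pattern of vorticity and then remove it. In the perturbed flow the pattern has drifted slightly, so the removal leaves a residue. A horseshoe turns this residue into a much coarser pattern, which carries a much larger velocity. This raises a perturbation of size $\delta$ to size $\delta^{1-c}$ in a time independent of $\delta$, and the procedure can be repeated.

### 3.2 Analysis of the perturbed problem

From now on **$\|\cdot\|$ denotes the norm of $L^{4/3}(\mathbb T^2)$**.

A *motion* is a smooth time-dependent stream function $\psi$. Its velocity, vorticity and control are
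$$
u=\nabla^\perp\psi,\qquad\omega=\Delta\psi,\qquad h=\partial_t\omega+u\cdot\nabla\omega.
$$
If $\omega+\zeta$ is another smooth solution with the same control, we call $\zeta$ a *perturbation* and write $w=K\zeta$. Then
$$
\partial_t\zeta+(u+w)\cdot\nabla\zeta=-w\cdot\nabla\omega, \tag{3.1}
$$
$$
\partial_tw+\mathbb P(u\cdot\nabla w+w\cdot\nabla u)=-\mathbb P(w\cdot\nabla w). \tag{3.2}
$$
By (2.1), all perturbations considered below satisfy $\|\zeta\|_\infty\le3T+1$.

**Lemma 3.3.** *There is an absolute constant $C_0\ge1$ such that every smooth divergence-free solution of $\partial_tz+\mathbb P(u\cdot\nabla z+z\cdot\nabla u)=F$ satisfies*
$$
\Big|\frac d{dt}\|z\|\Big|\le C_0\|\nabla u\|_\infty\|z\|+\|F\|. \tag{3.3}
$$
*For a perturbation with $\|\zeta\|_\infty\le3T+1$ we have, with $C=C(T)$,*
$$
\|\nabla w\|+\|w\|_4+\|w\|_{H^{1/2}}\le C\|\zeta\|,\qquad\|w\|_\infty\le C\|\zeta\|^{1/3}, \tag{3.4}
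$$
$$
\Big|\frac d{dt}\|w\|\Big|\le C_0\|\nabla u\|_\infty\|w\|+C\|\zeta\|^{4/3},\qquad\Big|\frac d{dt}\|\zeta\|\Big|\le\|\nabla\omega\|_\infty\|w\|. \tag{3.5}
$$

*Proof.* By (1.3), $\partial_tz+u\cdot\nabla z=(I-2\mathbb P)(z\cdot\nabla u)+F$. Transport by $u$ preserves $\|\cdot\|$, which gives (3.3). The first part of (3.4) follows from the Calderón–Zygmund and Sobolev inequalities. For the second, $\|w\|_\infty\le C\|\zeta\|_4\le C\|\zeta\|^{1/3}\|\zeta\|_\infty^{2/3}$. Now (3.5) follows from (3.1)–(3.4). ∎

### 3.3 A horseshoe with bounded vorticity

**Lemma 3.4.** *There are absolute constants $P,A\ge1$ such that for every large $\lambda$, with $\ell:=\lambda^{-6}$, there is a motion $\Psi\in C_c^\infty((0,P)\times B_{1/\lambda})$ with these properties.*

*(i) Its vorticity and its control are bounded by $\frac12$, and*
$$
|\nabla\Delta\Psi|\le A\lambda^6,\qquad\int_0^P\|\nabla^2\Psi(t)\|_\infty\,dt\le A\log\lambda.
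$$

*(ii) Let $\Phi$ be its flow from time $0$ to time $P$, and let $N\ge1$. There is a family $\mathcal I$ of disjoint intervals in $[0,\ell]$, each of length $\ell\lambda^{-N}$ and of total length at least $4^{-N}\ell$, such that*
$$
(\Phi^N(x))_1=\ell\,\xi_I(x_1)\qquad\text{for }x\in I\times[0,\lambda\ell],\ I\in\mathcal I.
$$
*Here $\xi_I$ is the increasing affine map of $I$ onto $[0,1]$.*

*Proof.* Constants in this proof are absolute.

*Step 1: stretching.* Fix $f_0\in C_c^\infty(2,3)$ with $0\le f_0\le1$ and $f_0=1$ on $[\frac94,\frac{11}4]$. On $\mathbb R^2$ put
$$
f(y)=\operatorname{sgn}(y)\,f_0\Big(\frac{\log(1/|y|)}{\log\lambda}\Big),\qquad\omega_*(x)=f(x_1)f(x_2),\qquad\psi_*=\frac1{2\pi}\log|\cdot|*\omega_*.
$$
Both $\omega_*$ and $\psi_*$ are odd in each variable. Moreover,
$$
|\omega_*|\le1,\qquad|\nabla\omega_*|\le C\lambda^3,\qquad|x_i\partial_i\omega_*|\le C/\log\lambda\quad(i=1,2).
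$$
Splitting the singular integral at distance $\lambda^{-3}$ gives $|\nabla^2\psi_*|\le C\log\lambda$.

The quadratic Taylor polynomial of $\psi_*$ at $0$ is $-\Lambda x_1x_2$, where
$$
\Lambda=\frac1\pi\int\frac{y_1y_2}{|y|^4}\,\omega_*(y)\,dy\ge c\log\lambda.
$$
For the inequality, note that the integrand is nonnegative and restrict to the sector $\frac12\le y_2/y_1\le2$.

The function $\omega_*$ has integral zero and support in $\{\lambda^{-3}\le|x|\le2\lambda^{-2}\}$. Differentiating the kernel gives, for $0\le j\le3$,
$$
|\nabla^j\psi_*|\le C\lambda^{-6}|x|^{-1-j}\ \text{ on }B_{1/\lambda}\setminus B_{1/(2\lambda)},\qquad|\nabla^j(\psi_*+\Lambda x_1x_2)|\le C\lambda^3|x|^{3-j}\ \text{ on }B_{2\lambda^{-4}}.
$$
On these sets both bounds are at most $C\lambda^{-1}|x|^{2-j}$. Let $\chi_1,\chi_2$ be standard radial cutoffs, supported in $B_{1/\lambda}$ and $B_{2\lambda^{-4}}$ and equal to one on the balls of half these radii. Define
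$$
\psi_1=\frac{\log\lambda}\Lambda\big(\chi_1\psi_*-\chi_2\,(\psi_*+\Lambda x_1x_2)\big).
$$
The cutoffs add to the vorticity a term $E$ with $|E|+|x||\nabla E|\le C/\lambda$, supported in $\{|x|\ge\lambda^{-4}\}$. Hence
$$
|\Delta\psi_1|\le C,\quad|\nabla\Delta\psi_1|\le C\lambda^3,\quad|x_i\partial_i\Delta\psi_1|\le\frac C{\log\lambda},\quad|\nabla^2\psi_1|\le C\log\lambda.
$$
By symmetry the $i$th component of $\nabla^\perp\psi_1$ vanishes on $\{x_i=0\}$, so it is bounded by $C|x_i|\log\lambda$. The logarithms cancel, and we get
$$
|\nabla^\perp\psi_1\cdot\nabla\Delta\psi_1|\le C. \tag{3.6}
$$
On $B_{\lambda^{-4}}$ the velocity is $(x_1,-x_2)\log\lambda$. Its time-one map on the rectangle $S=[0,\ell]\times[0,\lambda\ell]$ is therefore $x\mapsto(\lambda x_1,x_2/\lambda)$.

*Step 2: stacking.* The image of $S$ contains the squares
$$
S_j=[2j\ell,(2j+1)\ell]\times[0,\ell],\qquad j\ge0,\quad 2j+1\le\lambda.
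$$
There are at least $\lambda/4$ of them. Let $c_j$ be their centres. Take a smooth function $\chi_3$ on $[0,\infty)$, equal to one on $[0,\frac34]$ and supported in $[0,1)$, and put
$$
\psi_2=-\frac\pi4\sum_j|x-c_j|^2\chi_3\Big(\frac{|x-c_j|}\ell\Big),\qquad\psi_3=\frac\pi4|x-c_0|^2\chi_3\Big(\frac{|x-c_0|}{2\lambda\ell}\Big).
$$
Each consists of radial functions with disjoint supports. So for $i=2,3$ we have $\nabla^\perp\psi_i\cdot\nabla\Delta\psi_i=0$, $|\nabla^2\psi_i|\le C$ and $|\nabla^3\psi_i|\le C\lambda^6$.

In unit time $\psi_2$ turns each $S_j$ clockwise through a right angle about $c_j$. Then $\psi_3$ turns the whole row anticlockwise through a right angle about $c_0$. The net effect on $S_j$ is a translation onto $[0,\ell]\times[2j\ell,(2j+1)\ell]\subset S$.

*Step 3: concatenation.* Choose nonnegative $a_1,a_2,a_3\in C_c^\infty(0,1)$ with integral one and with disjoint supports lying in this order. Set
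$$
\Psi(t,x)=P^{-1}\sum_{i=1}^3a_i(t/P)\psi_i(x).
$$
By (3.6) its vorticity is $O(P^{-1})$ and its control is $O(P^{-2})$. A large absolute $P$ gives (i).

If $x\in S$ and $\lambda x_1\in[2j\ell,(2j+1)\ell]$ for one of the indices $j$, then $\Phi(x)\in S$ and $\Phi(x)_1=\lambda x_1-2j\ell$. Each of these branches maps onto $[0,\ell]$, and their domains cover at least a quarter of $[0,\ell]$. Iteration gives (ii). ∎

### 3.4 Amplification of a perturbation

We now fix the absolute constants
$$
\nu=C_0A,\qquad m=\lceil8\nu+80\rceil,\qquad N=40m,\qquad\beta=\frac1{400(\nu+2)},\qquad L=NP+2.
$$

**Definition 3.5.** A smooth function $\zeta$ with zero mean is a *signal of size $\delta$* if $\|K\zeta\|=\delta$ and $\|\zeta\|\le\delta^{1-\beta}$.

**Lemma 3.6.** *Let $\bar\psi$ be a motion on $[t_0,t_3]\subset[0,T]$, where $t_3-t_0\ge L$. Suppose that it vanishes near $t_0$ and that $\|\bar h\|_\infty<1$. For all small $\delta$ and every signal $\zeta_0$ of size $\delta$ with $\|\zeta_0\|_\infty\le T+1$, there is a motion $\psi$ on $[t_0,t_3]$ with these properties.*

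*(i) It vanishes near $t_0$, and also near $t_3$ if $\bar\psi$ does. As $\delta\to0$, we have $\|h-\bar h\|_{L^2}=o(1)$ and*
$$
\|\omega\|_\infty\le\max\{\|\bar\omega\|_\infty,\tfrac12\}+o(1),\qquad\|h\|_\infty\le\max\{\|\bar h\|_\infty,\tfrac12\}+o(1).
$$

*(ii) The perturbation with $\zeta(t_0)=\zeta_0$ is, at time $t_3$, a signal of size $\delta'\in[\delta^{1-38\beta},\delta^{1-40\beta}]$.*

*(iii) On $[t_3-1,t_3]$ we have $|\nabla u|\le C$ and $|\nabla\omega|\le(\delta')^{-\beta}$.*

*The constant $C$, the threshold for $\delta$ and the $o(1)$ terms depend only on $\bar\psi$ and $T$.*

*Proof.* Constants $c,C$ may depend on $\bar\psi$ and $T$. Put
$$
\lambda=\delta^{-\beta/m},\qquad\ell=\lambda^{-6},\qquad d=\ell\lambda^{-N},\qquad\sigma=\lambda^{-m/2-12},
$$
$$
Z=\sigma\delta/d,\qquad W=\ell\sigma Z=\lambda^{N-m-24}\delta.
$$
Here $d$ and $\sigma$ will be the width and amplitude of the fine pattern, $Z$ will bound the residue, and $W$ is the level that $\|w\|$ will reach. Our choices give
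$$
\|\zeta_0\|\le\lambda^m\delta\le\sigma Z,\qquad\sigma d\ge\lambda^{-2N},\qquad\lambda^{(\nu+2)N}=\delta^{-1/10}. \tag{3.7}
$$
Let $\Psi$, $\Phi$ and $\mathcal I$ be as in Lemma 3.4.

*Step 1: the fine pattern.* Write $w^0=K\zeta_0$. Hölder's inequality $\|w^0\|\le\|w^0\|_1^{2/3}\|w^0\|_4^{1/3}$ and (3.4) give $\|w^0\|_1\ge c\lambda^{-m/2}\delta$. After rotating the torus through a right angle if necessary, the same bound holds for the component $w^0_1$.

Fix a nonzero $B\in C_c^\infty(0,1)$ with $0\le B\le1$. On the rectangles $I\times[0,\lambda\ell]$, $I\in\mathcal I$, define
$$
\mu(x)=B''(\xi_I(x_1))^2\,B\big(x_2/(\lambda\ell)\big),
$$
and put $\mu=0$ elsewhere. Then $\int\mu\ge c\lambda\ell^2=c\lambda^{-11}$. Averaging over all translations of the torus, we can choose the origin so that
$$
\int\mu\,|w^0_1|\ge c\lambda^{-11-m/2}\delta=c\lambda\sigma\delta.
$$
These changes of coordinates do not affect the constants.

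Let $s$ be a mollification of $\operatorname{sgn}w_1^0$ at scale $d/\sigma$, with a nonnegative kernel. For real numbers $a,b$ one has $a\operatorname{sgn}b\ge|a|-2|a-b|$. With (3.4) and (3.7) this yields
$$
\int\mu\,s\,w_1^0\ge\int\mu\,|w_1^0|-C\frac d\sigma\|\nabla w^0\|_1\ge(c\lambda-C)\sigma\delta. \tag{3.8}
$$
On the same rectangles define
$$
\psi_0(x)=d^2B(\xi_I(x_1))\,B\big(x_2/(\lambda\ell)\big)\,s(x),
$$
and extend it by zero. This function is smooth, and its support has distance at least $cd$ from the boundaries of the rectangles. Since $\lambda\ell\ge d/\sigma$,
$$
|\nabla^j\psi_0|\le Cd^{2-j}\quad(j\le3),\qquad\Delta\psi_0=B''(\xi_I)\,B\big(x_2/(\lambda\ell)\big)\,s+O(\sigma). \tag{3.9}
$$

*Step 2: the candidate motions.* Choose $t_1\in(t_0,t_0+1)$ such that $\bar\psi=0$ on $[t_0,t_1]$, and choose a nonnegative $a\in C_c^\infty(t_0,t_1)$ with integral one. Let $y(t)$ be the trajectory of $\bar u$ with $y(t_0)=0$. Put $z=x-y(t)$ and
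$$
R(t,z)=\bar\psi(t,y+z)-\bar\psi(t,y)-\nabla\bar\psi(t,y)\cdot z,\qquad\chi(z)=\chi_0\Big(\frac{\log|z|}{\log\lambda}\Big).
$$
Here $\chi_0:\mathbb R\to[0,1]$ is smooth, equal to one on $(-\infty,-1]$ and equal to zero on $[-\frac12,\infty)$. For $0\le j\le N$ define
$$
\psi^{(j)}=\bar\psi-\chi(z)R(t,z)+\sigma a(t)\psi_0(x)+\sum_{0\le i<j}\Psi(t-t_0-1-iP,z).
$$
The last copy of $\Psi$ ends no later than $t_2:=t_0+1+NP\le t_3-1$.

On $[t_0,t_1]$ only the third term is present. There (3.9) gives
$$
|u|\le C\sigma d,\qquad|\nabla u|+|h|\le C\sigma,\qquad|\nabla\omega|\le C\sigma/d. \tag{3.10}
$$

Let $t\ge t_1$. For $|z|\le1/\lambda$ the first two terms produce the uniform velocity $\dot y$. So the vorticity and the control there are those of the active copy of $\Psi$, or zero if none is active. For $|z|\ge\lambda^{-1/2}$ the motion is $\bar\psi$.

In the annulus between these regions,
$$
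\omega=(1-\chi)\bar\omega+E,\qquad E=-2\nabla\chi\cdot\nabla R-R\Delta\chi.
$$
Let $\partial_t'$ denote the time derivative at fixed $z$. Both $R$ and $\partial_t'R$ vanish to second order at $z=0$, and $|\nabla^i\chi|\le C|z|^{-i}/\log\lambda$ for $1\le i\le3$. Hence, in the annulus,
$$
|E|+|\partial'_tE|+|z||\nabla\omega|\le C/\log\lambda,\qquad|u-\dot y|\le C|z|,\qquad|\nabla u|\le C.
$$
Since $\partial_t'\bar\omega=\bar h+O(|z|)$, it follows that
$$
h=\partial_t'\omega+(u-\dot y)\cdot\nabla\omega=(1-\chi)\bar h+O(1/\log\lambda).
$$
The control is changed only on a set of measure $O(1/\lambda)$. So every $\psi^{(j)}$ satisfies (i), and in particular $\|h\|_\infty<1$. We also have
$$
|\nabla\omega|\le C\lambda^6\ \text{ on }[t_1,t_3],\qquad|\nabla u|\le C\ \text{ and }\ |\nabla\omega|\le C\lambda\ \text{ on }[t_2,t_3]. \tag{3.11}
$$
Each copy of $\Psi$ contributes at most $A\log\lambda$ to $\int\|\nabla u\|_\infty dt$, and the other terms contribute at most $C$.

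*Step 3: a priori bounds.* Consider any $\psi^{(j)}$. As long as $\|\zeta\|\le\delta^{3/4}$, the estimates (3.5) and $|\nabla\omega|\le C\lambda^N$ give
$$
\|w\|\le C\lambda^{\nu N}\delta,\qquad\|\zeta\|\le C\lambda^{(\nu+1)N}\delta\le C\delta^{9/10}.
$$
By continuity, $\|\zeta\|\le\delta^{3/4}$ holds on all of $[t_0,t_3]$. By (3.4) and (3.7), for small $\delta$,
$$
\|\zeta\|^{4/3}\le\delta,\qquad\lambda^{\nu N}\|w\|_\infty\le C\lambda^{\nu N}\delta^{1/4}\le\sigma d. \tag{3.12}
$$
On $[t_0,t_1]$, (3.5) and (3.10) give $\|w\|\le C\delta$ and $\|\zeta\|\le CZ$. Then (3.2) gives
$$
\|\partial_tw\|\le C(\|u\|_\infty+\|w\|_\infty)\|\zeta\|+C\|\nabla u\|_\infty\|w\|\le C\sigma\delta.
$$
Thus
$$
\|w(t)-w^0\|\le C\sigma\delta,\qquad\|\zeta(t)\|\le CZ\qquad(t_0\le t\le t_1). \tag{3.13}
$$

*Step 4: for $\psi^{(N)}$, the norm $\|w\|$ reaches $W$ by time $t_2$.* Suppose instead that $\|w\|<W$ on $[t_0,t_2]$. Put
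$$
\phi(x)=B'\big((x_1-y_1(t_2))/\ell\big),
$$
extended with period one in $x_1$. Let $Y_t$ be the flow of $u+w$ from time $t$ to time $t_2$. Equation (3.1) gives
$$
\int\zeta(t_2)\phi=\int\zeta_0\,\phi\circ Y_{t_0}-\int_{t_0}^{t_2}\!\!\int(w\cdot\nabla\omega)\,\phi\circ Y_t\,dx\,dt.
$$
The left side equals $-\int w(t_2)\cdot\nabla^\perp\phi$, so its modulus is at most $CW/\ell=C\sigma Z$. The first term on the right is $O(\sigma Z)$ by (3.7). The integral over $[t_1,t_2]$ is $O(\lambda^6W)=O(\sigma Z)$ by (3.11). Consequently
$$
\Gamma:=-\int_{t_0}^{t_1}\!\!\int(w\cdot\nabla\omega)\,\phi\circ Y_t\,dx\,dt\le C\sigma Z. \tag{3.14}
$$

We now bound $\Gamma$ from below. Let $t\in[t_0,t_1]$, and let $x\in\operatorname{supp}\psi_0$ lie in $I\times[0,\lambda\ell]$. Under the flow of $u$, this point moves by at most $C\sigma d$ up to time $t_1$. It stays in its rectangle, and $\xi_I$ changes by $O(\sigma)$. From $t_1$ to $t_2$ the flow of $u$ acts on the rectangle as $y(t_2)+\Phi^N$.

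By Gronwall's lemma and (3.12), replacing $u$ by $u+w$ changes the final position by at most $C\sigma d\le C\sigma\ell$. Lemma 3.4(ii) therefore gives
$$
\phi(Y_t(x))=B'(\xi_I(x_1))+O(\sigma).
$$
By (3.10) and (3.13), replacing $\phi\circ Y_t$ by $B'(\xi_I)$ and $w$ by $w^0$ changes $\Gamma$ by $O(\sigma\delta\cdot\sigma/d)=O(\sigma Z)$. We integrate by parts on each rectangle and use (3.9) and (3.8):
$$
\Gamma=\frac\sigma d\int\Delta\psi_0\,B''(\xi_I)\,w_1^0+O(\sigma Z)=\frac\sigma d\int\mu\,s\,w_1^0+O(\sigma Z)\ge(c\lambda-C)\sigma Z.
$$
For large $\lambda$ this contradicts (3.14).

*Step 5: stopping.* Let $t_*\le t_2$ be the first time at which $\|w\|=W$ for $\psi^{(N)}$. Let $j\ge0$ be minimal with $t_*\le t_0+1+jP$, and take $\psi=\psi^{(j)}$. This motion agrees with $\psi^{(N)}$ up to $t_*$, and at most one copy of $\Psi$ is active afterwards.

Use the first estimate in (3.5) forwards and backwards in time, together with (3.12). For $t\in[t_*,t_3]$ it gives
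$$
\|w(t)\|\le C\lambda^\nu(W+\delta),\qquad W\le C\lambda^\nu(\|w(t)\|+\delta).
$$
Since $\lambda^{-\nu}W/\delta\to\infty$, we obtain
$$
c\lambda^{-\nu}W\le\|w(t)\|\le C\lambda^\nu W\qquad(t_*\le t\le t_3).
$$
As $m>\nu+24$, the number $\delta'=\|w(t_3)\|$ lies between $\lambda^{N-2m}\delta=\delta^{1-38\beta}$ and $\lambda^N\delta=\delta^{1-40\beta}$. In particular $(\delta')^{-\beta}\ge\lambda^{3m/4}$, so (iii) follows from (3.11).

Finally, (3.5), (3.11) and (3.13) give $\|\zeta(t_3)\|\le CZ+C\lambda^{6+\nu}W$. Since $Z=\lambda^{m/2+18}W$ and $m\ge8\nu+80$,
$$
\frac{\|\zeta(t_3)\|}{\delta'}\le C\lambda^{m/2+18+2\nu}\le\lambda^{3m/4}\le(\delta')^{-\beta}.
$$
So $\zeta(t_3)$ is a signal of size $\delta'$, which proves (ii). ∎

### 3.5 From the state to the cost

Let $\omega_0$, $v$ and $u_d$ be as in Theorem 3.1, and let $T\ge nL$. Denote by $\mathcal S_n$ the set of motions on $[0,T]$ that vanish near the times $0,L,\dots,(n-1)L$ and whose control satisfies $\|h\|_\infty<1$.

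**Lemma 3.7.** *Let $\bar\psi\in\mathcal S_n$. For all small $\varepsilon>0$ there is $\psi_\varepsilon\in\mathcal S_n$ whose control satisfies $h_\varepsilon\to\bar h$ in $L^2(Q)$ as $\varepsilon\to0$, and*
$$
|J(\varepsilon,h_\varepsilon)-J(0,h_\varepsilon)|\ge c\,\varepsilon^{(1-10\beta)^n},
$$
*with $c>0$ independent of $\varepsilon$. If $\|\bar\omega\|_\infty<1$, then also $\|\Delta\psi_\varepsilon\|_\infty<1$.*

*Proof.* For small $\varepsilon$, the function $\varepsilon v$ is a signal of size $\varepsilon\|Kv\|$. Apply Lemma 3.6 successively on
$$
[0,L],\ \dots,\ [(n-2)L,(n-1)L],\ [(n-1)L,T],
$$
each time to the restriction of the fixed motion $\bar\psi$. For $n=1$ there is only the interval $[0,T]$. At each left endpoint the reference vorticity is zero, so (2.1) gives $\|\zeta\|_\infty\le T+1$. All the signal sizes tend to zero with $\varepsilon$.

The pieces join to a motion $\psi\in\mathcal S_n$. By Lemma 3.6(i) it has all the required properties except possibly the lower bound on the cost. The perturbation $\zeta(T)$ is a signal of size
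$$
\delta\ge c\,\varepsilon^{(1-38\beta)^n}. \tag{3.15}
$$

Put $k=\delta^{-\beta}$ and $\tau=k^{-10}$. From
$$
\delta\le\|w(T)\|_2\le\|w(T)\|_{H^{-4}}^{1/9}\|w(T)\|_{H^{1/2}}^{8/9}
$$
and (3.4) we get $\|w(T)\|_{H^{-4}}\ge ck^{-8}\delta$. The field $b=(1-\Delta)^{-4}w(T)/\|w(T)\|_{H^{-4}}$ is smooth, divergence-free and of zero mean. Since $H^4\subset C^2$, it satisfies
$$
\|b\|_{C^2}\le C,\qquad\int b\cdot w(T)\ge ck^{-8}\delta.
$$
Choose a smooth nondecreasing function $\rho$ with $\rho=0$ on $[0,T-\tau]$, $\rho(T)=\tau^2$ and $\rho'\le2\tau$. Let $\tilde\psi$ be the motion with velocity $u+\rho b$ that agrees with $\psi$ before $T-\tau$. By Lemma 3.6(iii), its vorticity and control differ from those of $\psi$ by $O(\tau+\tau^2k)=o(1)$ in $L^\infty$. So $\tilde\psi$ has the properties already established for $\psi$.

Let $\tilde\zeta$ be its perturbation with initial value $\varepsilon v$, and put $\tilde w=K\tilde\zeta$. On $[T-\tau,T]$, (3.4) and (3.5) give $|\frac d{dt}\|\zeta\||\le Ck\|\zeta\|$, and likewise for $\tilde\zeta$. The two perturbations agree at $T-\tau$, so $\|\zeta\|+\|\tilde\zeta\|\le Ck\delta$ on this interval.

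By (3.2), the difference $z=\tilde w-w$ solves the linear equation of Lemma 3.3 with
$$
\|F\|\le C\tau^2k\delta+C(k\delta)^{4/3}\le C\tau^2k\delta,
$$
where we used $\beta\le1/61$. Hence $\|z(T)\|\le C\tau^3k\delta$.

Let $D$ and $\tilde D$ be the values of $J(\varepsilon,\cdot)-J(0,\cdot)$ at the controls of $\psi$ and $\tilde\psi$. With all fields evaluated at time $T$,
$$
\tilde D-D=\tau^2\int b\cdot w+\int\Big(u+\tau^2b-u_d+\frac{w+\tilde w}2\Big)\cdot z.
$$
The bracket is bounded in $L^4$. Thus, for small $\varepsilon$,
$$
\tilde D-D\ge\tau^2\delta\,(ck^{-8}-Ck^{-9})\ge c'\delta^{1+28\beta}.
$$
One of $|D|$ and $|\tilde D|$ is at least half of this, and we take the corresponding motion as $\psi_\varepsilon$. The claim follows from (3.15) and $(1-38\beta)^n(1+28\beta)\le(1-10\beta)^n$. ∎

**Proof of Theorem 3.1.** Put $\theta=1-9\beta$.

For (a), take $n=1$ and let $\mathcal M$ be the $L^2$ closure of the set of controls of motions in $\mathcal S_1$. By (Y1), this set contains all smooth controls that vanish near $t=0$ and satisfy $\|h\|_\infty<1$. Hence $\mathcal M=\mathcal B$.

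For (b), let $\mathcal M$ be the $L^2$ closure of the set of controls of motions in $\mathcal S_n$ with $\|\omega\|_\infty<1$. It contains $0$. By (Y2), every $h\in\mathcal M$ satisfies $|h|\le1$ and $|\omega^{0,h}|\le1$.

In both cases $\mathcal M$ is a nonempty complete metric space. For $j\ge1$ consider
$$
O_j=\big\{h\in\mathcal M:\ |J(\varepsilon,h)-J(0,h)|>j\varepsilon^{\theta^n}\text{ for some }\varepsilon\in(0,1/j)\big\}.
$$
These sets are open by (Y2). They are dense by Lemma 3.7, because $(1-10\beta)^n<\theta^n$. By Baire's theorem $\bigcap_jO_j$ is a dense $G_\delta$ subset of $\mathcal M$, and each of its elements has the asserted property. ∎

## Conclusion

For the Euler equations on the torus with bounded vorticity, the averaged adjoint method gives the right derivative of the value function on short horizons. For continuous initial vorticity and a fixed continuous control it does so on all horizons. For merely bounded controls the derivative itself can be lost after a fixed time, and the Hölder exponent of the cost can decay exponentially.

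Our construction relies on the forcing. Whether the same loss occurs for $h=0$ and some bounded initial vorticity remains open. The constants $\kappa$, $L$ and $\theta$ have not been optimised, so the exact horizon at which differentiability can first fail is also unknown.
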